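\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\zin}{\mathbf{z}^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\vspace{0.1in}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An Optimal Stochastic Proximal-Proximal-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present AS-PPG, an accelerated variation of the stochastic proximal-proximal-gradient method (S-PPG) of Ryu and Yin for sums of $n$ differentiable and $n$ non-differentiable convex functions. After $k$ component evaluations, the squared fixed-point residual of S-PPG is $\mathcal{O}(n/k)$, and known accelerations give $\mathcal{O}(n^2/k^2)$. AS-PPG attains $\mathcal{O}(n/k^2)$ for the same residual, at the last iterate, over a stepsize range that is larger by a factor of at least $\sqrt n$. It has a single loop, uses constant stepsizes, and takes $\mathcal{O}(d)$ arithmetic operations per iteration in dimension $d$. Its iterates converge with probability one.

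We prove that this rate is optimal up to a universal constant among all randomized methods that use gradients and proximal operators, and that no deterministic method improves on $n^2/k^2$.
\end{abstract}

\section{Introduction}

Many models in statistics and machine learning have one non-differentiable term for each data point or constraint. The proximal-proximal-gradient method (PPG) of Ryu and Yin \cite{ryu} and its stochastic variation (S-PPG) treat such terms separately, with a constant stepsize and no smoothing. Their worst-case guarantees, however, show no benefit from sampling: $n$ iterations of S-PPG are worth one iteration of PPG. In this paper we show that sampling, combined with acceleration, saves a factor $\sqrt n$ over every deterministic method, and that it cannot save more.

We study the problem
\begin{equation}
\mbox{minimize}\quad r(x)+\frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big)
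\label{eq:prob}
\end{equation}
over $x\in\reals^d$. All functions are closed, convex, and proper, and $f_i$ has an $L_i$-Lipschitz gradient on $\reals^d$. A bar denotes the average over $i=1,\dots,n$, and $L=\max_iL_i$. All norms are Euclidean, and $\prox_h(x)$ is the minimizer of $h+\frac12\|\cdot-x\|^2$.

For $\alpha>0$ and $\vz=(z_1,\dots,z_n)\in\reals^{dn}$, the \emph{PPG residual} $p(\vz)$ is given by
\begin{equation}
\begin{gathered}
(p(\vz))_i=(x-x_i')/\alpha,\qquad x=\prox_{\alpha r}(\bar z),\\
x_i'=\prox_{\alpha g_i}\big(2x-z_i-\alpha\nabla f_i(x)\big).
\end{gathered}
\label{eq:p}
\end{equation}
If $p(\vz)=0$, then $x$ solves \eqref{eq:prob}. PPG replaces $\vz$ with $\vz-\alpha p(\vz)$, and S-PPG makes this replacement in one random block. Let $D$ be the distance from the starting point $\zin$ to the zeros of $p$. For $\alpha<3/(2L)$, the main results of \cite{ryu}, Theorems 1 and 5, show that both methods converge. For S-PPG the proof gives the rate
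\begin{equation}
\min_{j\le k}\EE\|p(\vz^j)\|^2\le\frac{1}{1-2\alpha L/3}\cdot\frac{n}{k+1}\cdot\frac{D^2}{\alpha^2}.
\label{eq:old}
\end{equation}

Our method has $n+1$ blocks $\vxi=(\xi_0,\xi_1,\dots,\xi_n)\in\reals^{d(n+1)}$. Given stepsizes $\gamma_1,\dots,\gamma_n>0$, let $\gamma$ be their harmonic mean and let $\pi_i=\gamma/(n\gamma_i)$, so that $\sum_i\pi_i=1$. Define
\begin{equation}
x=\prox_{\gamma r}\Big(\xi_0-\sum_{j=1}^n\pi_j\xi_j\Big),\qquad
y_i=\prox_{\gamma_ig_i}\big(x+\xi_i-\gamma_i\nabla f_i(x)\big).
\label{eq:xy}
\end{equation}
Let $S_i(\vxi)$ be the vector with $\xi_0-y_i$ in block $0$, with $y_i-x$ in block $i$, and with zeros elsewhere. The \emph{accelerated stochastic proximal-proximal-gradient method} draws independent indices $i(k)$ from the distribution $\pi$ and sets, for $k=0,1,\dots$,
\begin{align}
\vd^k&=\eta\big((k+2)S_{i(k)}(\vxi^k)-kS_{i(k)}(\vxi^{k-1})\big),\nonumber\\
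\vxi^{k+1}&=\vxi^k+\frac{k}{k+5}(\vxi^k-\vxi^{k-1})-\frac{1}{k+5}\vd^k.
\tag{AS-PPG}\label{eq:method}
\end{align}
The default parameters are
\begin{equation}
\gamma_i=\min\{\alpha/\sqrt n,\ 2/L_i\},\qquad \eta=1/13.
\label{eq:default}
\end{equation}
In the stepsize range of \cite{ryu}, all $\gamma_i$ equal $\alpha/\sqrt n$ and the sampling is uniform. Section~\ref{sc:method} explains how to obtain $\vxi^0$ from $\zin$ and an output $\vz^k$ from $\vxi^k$.

\head{Convergence.}
Suppose, as in \cite{ryu}, that $p$ has a zero. We prove that for every $\alpha>0$ the default parameters give
\[
\EE\|p(\vz^k)\|^2\le C\cdot\frac{n+\alpha^2\bar L^2}{(k+1)^2}\cdot\frac{D^2}{\alpha^2},
\]
where $C$ is a universal constant. With probability one, $\|p(\vz^k)\|^2=o(1/k^2)$ and the iterates converge to a solution.

\head{Contribution of this work.}
Counted in component evaluations, the best earlier rate we know for \eqref{eq:p} is $n^2/k^2$. We lower it to $n/k^2$, with no logarithmic factor. This holds for $\alpha\le2\sqrt n/\bar L$, whereas \eqref{eq:old} requires $\alpha<3/(2L)$. The method needs no target accuracy, no bound on $D$, and no periodic passes over the data.

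We also prove a matching lower bound. As a result, the number of evaluations needed to reach $\EE\|p\|^2\le\varepsilon^2D^2/\alpha^2$ is $\Theta(n+\sqrt n/\varepsilon)$. S-PPG itself cannot do better than $n/k$ (Section~\ref{sc:lower}), so a change of method is necessary.

\section{Relationship to other methods}

This section compares \eqref{eq:method} with the closest earlier work and records what we take from it.

\head{Accelerated fixed-point iterations.}
PPG is Davis--Yin splitting on a product space, so its operator is averaged for $\alpha<2/L$ \cite{davis}. Halpern's iteration and its relatives \cite{lieder,kim,bot} therefore give a squared residual of order $1/t^2$ after $t$ passes, that is, $n^2/k^2$ after $k=nt$ component evaluations. This is optimal for deterministic methods that see the operator as a black box \cite{park}.

\head{Accelerated coordinate updates.}
Tran-Dinh and Luo \cite{tranluo} accelerate random block updates for cocoercive equations and apply them to Douglas--Rachford splitting of finite sums. They prove last-iterate rates and almost sure convergence. Their stepsize is of order $1/n$, so their rate is again $n^2/k^2$. The recursion in \eqref{eq:method} has the form used there and in \cite{bot}, and our Section~\ref{sc:stoch} follows the Lyapunov approach of these papers and of \cite{tran}. The gain in $n$ comes from the operators $S_i$ to which we apply the recursion.

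\head{Point-SAGA and stochastic decoupling.}
If all $f_i$ vanish, the plain iteration $\vxi^{k+1}=\vxi^k-S_{i(k)}(\vxi^k)$ is the stochastic decoupling method of Mishchenko and Richt\'arik \cite{mishchenko}, which extends Point-SAGA \cite{defazio} and is generalized in \cite{condat}. The relation between $\gamma_i$ and $\pi_i$ also comes from \cite{mishchenko,condat}. For general convex problems these papers prove $\mathcal{O}(1/k)$ rates; their $\mathcal{O}(1/k^2)$ rates need strong convexity. We apply momentum to the whole state of this iteration, including the table $\xi_1,\dots,\xi_n$.

\head{Variance reduction for monotone inclusions.}
For a sum of $n$ Lipschitz operators and one set-valued operator, Cai, Alacaoglu, and Diakonikolas \cite{cai} reach residual $\varepsilon$ with $\mathcal{O}(n+\sqrt n/\varepsilon)$ evaluations up to logarithms. Zhou \cite{zhou} removes the logarithms with a multistage method and proves a lower bound for linear-span algorithms. Both methods evaluate the full resolvent at each step, which for \eqref{eq:prob} in product form costs $n$ proximal operators. See \cite{tran} for a single-loop method for cocoercive sums, and \cite{nguyen} for variance reduction with block sampling of the resolvent.

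\head{Smoothing.}
For the objective error of a sum of Lipschitz functions, Woodworth and Srebro \cite{woodworth} show that randomization saves a factor $\sqrt n$, up to a logarithm. They smooth each term according to the target accuracy and then run an accelerated gradient method. This approach can plausibly be adapted to the residual at the price of logarithms, although we know of no such statement. Our lower bound adapts their chain of hidden random directions.

\section{Accelerated stochastic PPG}
\label{sc:method}

\head{Input and output.}
Given $\zin$, we start from
\begin{equation}
\xi_0^0=\prox_{\alpha r}(\bar z^{\mathrm{in}}),\qquad
\xi_i^0=(\gamma_i/\alpha)(\xi_0^0-z_i^{\mathrm{in}}),\qquad \vxi^{-1}=\vxi^0.
\label{eq:init}
\end{equation}
Given $\vxi$, with $x$ and $y_i$ as in \eqref{eq:xy}, we define the output $\vz(\vxi)$ by
\begin{equation}
w_i=\frac{\xi_i+x-y_i}{\gamma_i},\qquad
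\omega=\frac1\gamma\Big(\xi_0-\sum_{j=1}^n\pi_jy_j\Big),\qquad
z_i=x-\alpha w_i+\alpha\omega.
\label{eq:out}
\end{equation}
We write $x^k$, $y_i^k$, and $\vz^k$ for these quantities at $\vxi^k$. The approximate solution $x^k$ is available at every iteration. Forming $\vz^k$ takes one pass over the data, which is needed only when we stop.

\head{Time and space complexity.}
The momentum term changes every block, but it can be applied implicitly, as in accelerated coordinate methods \cite{lee,fercoq,tranluo}. Let $c_k=1/((k+1)(k+2)(k+3)(k+4))$, $\va^0=\vxi^0$, $\vb^0=0$, and
\[
\va^{k+1}=\va^k-\vd^k/4,\qquad \vb^{k+1}=\vb^k+\vd^k/(4c_k).
\]
We have $(k+5)(c_{k+1}-c_k)=-4c_k$, and $k(c_k-c_{k-1})=-4c_k$ for $k\ge1$. Induction then gives
\[
\vxi^k=\va^k+c_k\vb^k,\qquad \vxi^{k-1}=\va^k+c_{k-1}\vb^k\qquad(k\ge1).
\]
Only blocks $0$ and $i(k)$ of $\va^k$ and $\vb^k$ change, so the weighted sum in \eqref{eq:xy} can be maintained in $\mathcal{O}(d)$ time. An iteration thus uses one proximal operator of $r$, two gradients of $f_{i(k)}$, two proximal operators of $g_{i(k)}$, and $\mathcal{O}(d)$ further operations. The storage is $\mathcal{O}(nd)$, as for S-PPG.

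\section{Convergence}

We state the results here and prove them in Section~\ref{sc:proofs}. A \emph{KKT point} consists of $x^\star$ and $u_i^\star\in\partial g_i(x^\star)$ such that the vectors $w_i^\star=\nabla f_i(x^\star)+u_i^\star$ satisfy $-\bar w^\star\in\partial r(x^\star)$. We assume throughout that one exists, which is the saddle point assumption of \cite{ryu}. By \eqref{eq:p}, the zeros of $p$ are exactly the points $z_i^\star=x^\star-\alpha w_i^\star$ built from KKT points.

We allow any $\alpha>0$ and any parameters with
\begin{equation}
0<\gamma_i\le\min\Big\{\frac{\alpha}{\sqrt n},\frac2{L_i}\Big\},\qquad
0<\eta<\frac{3-\theta}{12},\qquad\text{where }\theta=\max_i\gamma_iL_i.
\label{eq:param}
\end{equation}
The choice \eqref{eq:default} satisfies \eqref{eq:param} and gives
\begin{equation}
1/\gamma\le\sqrt n/\alpha+\bar L/2.
\label{eq:gamma}
\end{equation}

Write $S=\sum_i\pi_iS_i$. Two lemmas explain why the method is fast.

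\begin{lemma}
\label{lm:encode}
The zeros of $S$ are the points $\vxi^\star=(x^\star,\gamma_1w_1^\star,\dots,\gamma_nw_n^\star)$ built from KKT points. At such a point every $S_i$ vanishes and $\vz(\vxi^\star)=\vz^\star$. Moreover, for every $\vxi$,
\[
\|p(\vz(\vxi))\|^2\le\frac{n}{\gamma^2}\|S(\vxi)\|^2,
\qquad\text{and}\qquad
\|\vxi^0-\vxi^\star\|^2\le\frac1n\|\zin-\vz^\star\|^2.
\]
\end{lemma}

\begin{lemma}
\label{lm:coco}
For all $\vxi$ and $\tilde\vxi$,
\[
\ip{S(\vxi)-S(\tilde\vxi)}{\vxi-\tilde\vxi}\ge\frac{3-\theta}{6}\sum_{i=1}^n\pi_i\|S_i(\vxi)-S_i(\tilde\vxi)\|^2.
\]
\end{lemma}

The constant in Lemma~\ref{lm:coco} does not depend on $n$, and the sampling noise vanishes at a solution. This lets us reduce $\|S\|^2$ at the rate $1/k^2$ with one sample per step. Returning to $p$ through Lemma~\ref{lm:encode} costs the factor $\alpha^2/\gamma^2$, which equals $n$ when $\alpha L\le2\sqrt n$.

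\subsection{Stochastic analysis}

\begin{theorem}
\label{thm:main}
Under \eqref{eq:param}, the iterates of \eqref{eq:method} satisfy
\[
\EE\|p(\vz^k)\|^2\le\frac{72\,D^2}{\eta^2\gamma^2(k+1)^2}\qquad\text{for all }k\ge0.
\]
In addition, $k^2\|p(\vz^k)\|^2\to0$ in expectation and with probability one. With probability one, $\vz^k$ converges to a zero of $p$, and $x^k,y_1^k,\dots,y_n^k$ converge to a common solution of \eqref{eq:prob}.
\end{theorem}

The proof uses only monotonicity and cocoercivity. The theorem therefore remains true when $\partial r$ and $\partial g_i$ are replaced with maximal monotone operators and $\nabla f_i$ with $(1/L_i)$-cocoercive operators.

Next we consider the two objective errors of \cite{ryu}. With $F^\star$ the optimal value, let
\begin{align*}
E^k&=r(x^k)+\bar f(x^k)+\frac1n\sum_{i=1}^ng_i(y_i^k)-F^\star,\\
e^k&=r(x^k)+\bar f(x^k)+\bar g(x^k)-F^\star.
\end{align*}
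For S-PPG, Theorem 6 of \cite{ryu} states the rate $1/\sqrt k$ at the last iterate and $1/k$ after averaging. We obtain $1/k$ without averaging.

\begin{theorem}
\label{thm:obj}
Assume \eqref{eq:param}. Fix a KKT point, let $R=\|\zin-\vz^\star\|/\sqrt n$, and let $M\ge(\frac1n\sum_i\|u_i^\star\|^2)^{1/2}$. Then
\[
\EE|E^k|\le\frac{9R(3R+\alpha M)}{\eta\gamma(k+1)}.
\]
If every $g_i$ is $M$-Lipschitz, then also
\[
\EE e^k\le\frac{9R(3R+2\alpha M)}{\eta\gamma(k+1)}.
\]
\end{theorem}

\subsection{Lower bounds}

Consider an algorithm that knows $n$, $d$, $\alpha$, $r$, and the bounds $L_i$. A \emph{query} is a triple $(i,x,\tau)$ with $\tau>0$, and its answer is $f_i(x)$, $\nabla f_i(x)$, and $\prox_{\tau g_i}(x)$. After at most $k$ queries the algorithm returns a point $\hat\vz$. The queries and the output may be any measurable functions of the earlier answers and a random seed. We impose no span condition and no bound on the query points.

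\begin{theorem}
\label{thm:lower}
Let $\alpha>0$ and $\zin=0$. In each case below there is a dimension $d$ in which every algorithm has an instance of \eqref{eq:prob}, with all $f_i=0$ and $0<D<\infty$, such that $\alpha^2\EE\|p(\hat\vz)\|^2/D^2$ is at least
\begin{enumerate}
\item[(a)] $1-k/n$, if $k<n$;
\item[(b)] $n/(20000\,k^2)$, if $k\ge n\ge2$;
\item[(c)] $n^2/(4000\,k^2)$, if $k\ge n\ge4$ and the algorithm is deterministic.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $n\ge2$, $\alpha\bar L\le2\sqrt n$, and $0<\varepsilon\le1/2$. The least number of queries that guarantees $\EE\|p(\hat\vz)\|^2\le\varepsilon^2D^2/\alpha^2$ on all instances, in all dimensions, is $\Theta(n+\sqrt n/\varepsilon)$.
\end{corollary}

Indeed, $k$ iterations of \eqref{eq:method} and the output take at most $4k+2n$ queries, so Theorem~\ref{thm:main} and \eqref{eq:gamma} give the upper bound. Conversely, if $k$ queries suffice, then $k\ge3n/4$ by (a), and $\max\{k,n\}\ge\sqrt n/(142\varepsilon)$ by (b).

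Ryu and Yin propose cyclic variations as future work. Part (c) shows that no deterministic variation can match \eqref{eq:method} in the worst case.

\section{Applications of AS-PPG}

In both examples $f_i=0$ and $\gamma_i=\gamma=\alpha/\sqrt n$, and any $\eta<1/4$ is allowed.

\head{SVM.}
Let $r(x)=\frac\lambda2\|x\|^2$ and $g_i(x)=\max\{1-\ip{a_i}{x},0\}$, where $a_i$ is a feature vector times its label and $\|a_i\|\le M$. Suppose $\|x^\star\|\le B$, and take $\zin=0$ and $\alpha=B/M$. Then $R\le2B$, and Theorem~\ref{thm:obj} gives
\[
\EE e^k\le\frac{144\sqrt n\,MB}{\eta(k+1)}.
\]

\head{Convex feasibility.}
Let $r=0$, let $g_i$ be the indicator function of a closed convex set $C_i$, and take $\zin=0$. Since $x_i'\in C_i$ in \eqref{eq:p}, Theorem~\ref{thm:main} gives
\[
\frac1n\sum_{i=1}^n\EE\,\dist(x^k,C_i)^2\le\frac{72\,n\|x^\star\|^2}{\eta^2(k+1)^2}
\]
for every $x^\star\in\bigcap_iC_i$. No regularity of the intersection is required.

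\section{Convergence proofs}
\label{sc:proofs}

We use the following standard facts \cite{bauschke}. The relation $y=\prox_h(x)$ is equivalent to $x-y\in\partial h(y)$, and $\partial h$ is monotone. Each $f_i$ satisfies
\begin{equation}
f_i(x)-f_i(\tilde x)\le\ip{\nabla f_i(x)}{x-\tilde x}-\frac1{2L_i}\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2,
\label{eq:smooth}
\end{equation}
and hence $\ip{\nabla f_i(x)-\nabla f_i(\tilde x)}{x-\tilde x}\ge\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2/L_i$. If $L_i=0$, the gradient is constant and terms with $1/L_i$ are read as zero.

We also use the Robbins--Siegmund theorem \cite{robbins}. Let $\EE_k$ denote expectation given $i(0),\dots,i(k-1)$. If nonnegative adapted sequences satisfy $\EE_kX_{k+1}\le X_k-Y_k+Z_k$ and $\sum_k\EE Z_k<\infty$, then with probability one $X_k$ converges and $\sum_kY_k<\infty$. Each iterate takes finitely many values, so all expectations below are finite.

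\subsection{Deterministic analysis}

For a given $\vxi$, let $x,y_i,w_i,\omega$ be as in \eqref{eq:xy} and \eqref{eq:out}, and set
\[
s=\frac1\gamma\Big(\xi_0-\sum_j\pi_j\xi_j-x\Big),\qquad u_i=w_i-\nabla f_i(x),\qquad q_i=x-y_i.
\]
Then $s\in\partial r(x)$ and $u_i\in\partial g_i(y_i)$. Since $\gamma\bar w=\sum_i\pi_i(\xi_i+x-y_i)$, we have
\begin{equation}
\omega=s+\bar w,\qquad S(\vxi)=(\gamma\omega,-\pi_1q_1,\dots,-\pi_nq_n).
\label{eq:S}
\end{equation}
By \eqref{eq:param}, $n\pi_i^2/\gamma^2=1/(n\gamma_i^2)\ge1/\alpha^2$. Therefore
\begin{equation}
n\|\omega\|^2+\frac1{\alpha^2}\sum_i\|q_i\|^2\le\frac n{\gamma^2}\|S(\vxi)\|^2.
\label{eq:kkt}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:encode}]
Suppose $S(\vxi)=0$. Then $\omega=0$ and $y_i=x=\xi_0$ for all $i$. So every $S_i(\vxi)$ vanishes, $\xi_i=\gamma_iw_i$, and $(x,u_1,\dots,u_n)$ is a KKT point. Conversely, substituting $\vxi^\star$ into \eqref{eq:xy} gives $x=\prox_{\gamma r}(x^\star-\gamma\bar w^\star)=x^\star$ and $y_i=\prox_{\gamma_ig_i}(x^\star+\gamma_iu_i^\star)=x^\star$. Hence $S(\vxi^\star)=0$ and $\vz(\vxi^\star)=\vz^\star$.

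Now let $\vxi$ be arbitrary, $\vz=\vz(\vxi)$, and $p_i=(p(\vz))_i$. By \eqref{eq:S}, $\bar z=x+\alpha s$, so $\prox_{\alpha r}(\bar z)=x$. Thus $x_i'=\prox_{\alpha g_i}(x+\alpha u_i-\alpha\omega)$, which means $u_i-\omega+p_i\in\partial g_i(x_i')$. Compare this with $u_i\in\partial g_i(y_i)$. Since $x_i'-y_i=q_i-\alpha p_i$, monotonicity gives
\[
\ip{p_i-\omega}{p_i-q_i/\alpha}\le0.
\]
So $p_i$ lies in the ball that has the segment from $\omega$ to $q_i/\alpha$ as a diameter, and
\[
\|p_i\|\le\tfrac12\|\omega+q_i/\alpha\|+\tfrac12\|\omega-q_i/\alpha\|\le\big(\|\omega\|^2+\|q_i\|^2/\alpha^2\big)^{1/2}.
\]
Squaring, summing over $i$, and using \eqref{eq:kkt} proves the first inequality.

For the second, let $a=\xi_0^0-x^\star$ and $b_i=-(\alpha/\gamma_i)(\xi_i^0-\xi_i^\star)$. By \eqref{eq:init}, $z_i^{\mathrm{in}}-z_i^\star=a+b_i$. Monotonicity of $\partial r$ gives $\ip{a}{\bar b}=\ip{a}{\bar z^{\mathrm{in}}-\bar z^\star-a}\ge0$. Since $\alpha^2/\gamma_i^2\ge n$,
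\[
\|\zin-\vz^\star\|^2\ge n\|a\|^2+\sum_i\|b_i\|^2\ge n\|\vxi^0-\vxi^\star\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:coco}]
Let $\Delta$ denote the value of a quantity at $\vxi$ minus its value at $\tilde\vxi$. The two possibly nonzero blocks of $\Delta S_i$ are $a_i=\Delta\xi_0-\Delta y_i$ and $b_i=\Delta y_i-\Delta x$. Thus
\[
\ip{\Delta S}{\Delta\vxi}=\sum_i\pi_i\big(\ip{a_i}{\Delta\xi_0}+\ip{\Delta y_i}{\Delta\xi_i}-\ip{\Delta x}{\Delta\xi_i}\big).
\]
Let $h_i=\nabla f_i(x)-\nabla f_i(\tilde x)$. Monotonicity of $\partial g_i$ and of $\partial r$ gives
\begin{align*}
\ip{\Delta y_i}{\Delta\xi_i}&\ge\ip{b_i}{\Delta y_i}+\gamma_i\ip{h_i}{\Delta y_i},\\
-\sum_i\pi_i\ip{\Delta x}{\Delta\xi_i}&\ge\ip{\Delta x-\Delta\xi_0}{\Delta x}=-\sum_i\pi_i\ip{a_i+b_i}{\Delta x}.
\end{align*}
Also, $\ip{h_i}{\Delta y_i}\ge\|h_i\|^2/L_i+\ip{h_i}{b_i}\ge-L_i\|b_i\|^2/4$. Combining these and using $\Delta\xi_0-\Delta x=a_i+b_i$, we get
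\[
\ip{\Delta S}{\Delta\vxi}\ge\sum_i\pi_i\big(\|a_i\|^2+\ip{a_i}{b_i}+(1-\theta/4)\|b_i\|^2\big).
\]
The expression in parentheses equals
\[
\frac{3-\theta}6\big(\|a_i\|^2+\|b_i\|^2+\|a_i+b_i\|^2\big)+\frac\theta3\|a_i+b_i/2\|^2,
\]
which is at least $\frac{3-\theta}6\|\Delta S_i\|^2$.
\end{proof}

\subsection{Stochastic analysis}
\label{sc:stoch}

Fix a zero $\vxi^\star$ of $S$. Write $G^k=\eta S(\vxi^k)$, $\delta^k=\vxi^k-\vxi^{k-1}$, and $\zeta^k=\vd^k-\EE_k\vd^k$. Then \eqref{eq:method} reads
\begin{equation}
(k+5)\delta^{k+1}=k\delta^k-(k+2)G^k+kG^{k-1}-\zeta^k.
\label{eq:rec}
\end{equation}
Let $\rho=(3-\theta)/(6\eta)$, so $\rho>2$ by \eqref{eq:param}, and let
\[
A_k=\eta^2\sum_i\pi_i\|S_i(\vxi^k)-S_i(\vxi^{k-1})\|^2,\qquad
B_k=\eta^2\sum_i\pi_i\|S_i(\vxi^k)\|^2.
\]
Lemma~\ref{lm:coco} and $S_i(\vxi^\star)=0$ give
\begin{equation}
\ip{G^k-G^{k-1}}{\delta^k}\ge\rho A_k,\qquad \ip{G^k}{\vxi^k-\vxi^\star}\ge\rho B_k.
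\label{eq:AB}
\end{equation}
Define
\begin{align*}
W^k&=4(\vxi^k-\vxi^\star)+k(\delta^k+G^{k-1}),\\
V^k&=\|W^k\|^2+\tfrac12\|W^k-kG^{k-1}\|^2+4k\ip{G^{k-1}}{\vxi^{k-1}-\vxi^\star}.
\end{align*}
All three terms of $V^k$ are nonnegative, and $V^0=24\|\vxi^0-\vxi^\star\|^2$.

\begin{lemma}
\label{lm:descent}
For all $k\ge0$,
\[
\EE_kV^{k+1}\le V^k-2k\|G^{k-1}\|^2-\tfrac34(\rho-2)\EE_k\|\zeta^k\|^2.
\]
\end{lemma}

\begin{proof}
Expanding the second square in $V^k$ gives
\begin{equation}
V^k=\tfrac32\|W^k\|^2+\tfrac{k^2}2\|G^{k-1}\|^2-k\ip{G^{k-1}}{W^k-4(\vxi^{k-1}-\vxi^\star)}.
\label{eq:V}
\end{equation}
Since $W^k-4(\vxi^{k-1}-\vxi^\star)=(k+4)\delta^k+kG^{k-1}$, this is
\[
V^k=\tfrac32\|W^k\|^2-\tfrac{k^2}2\|G^{k-1}\|^2-k(k+4)\ip{G^{k-1}}{\delta^k}.
\]
By \eqref{eq:rec}, $W^{k+1}=W^k-G^k-\zeta^k$. In \eqref{eq:V} at index $k+1$, only $W^{k+1}$ depends on $i(k)$. Hence
\begin{align*}
\EE_kV^{k+1}
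&=\tfrac32\|W^k-G^k\|^2+\tfrac32\EE_k\|\zeta^k\|^2+\tfrac{(k+1)^2}2\|G^k\|^2\\
&\qquad-(k+1)\ip{G^k}{k(\delta^k+G^{k-1})-G^k}\\
&=\tfrac32\|W^k\|^2+\tfrac32\EE_k\|\zeta^k\|^2+\big(\tfrac{k(k+4)}2+3\big)\|G^k\|^2\\
&\qquad-k(k+4)\ip{G^k}{\delta^k+G^{k-1}}-12\ip{G^k}{\vxi^k-\vxi^\star}.
\end{align*}
Subtracting $V^k$ yields the identity
\begin{align}
\EE_kV^{k+1}-V^k
&=k(k+4)\big(\tfrac12\|G^k-G^{k-1}\|^2-\ip{G^k-G^{k-1}}{\delta^k}\big)\nonumber\\
&\qquad+3\|G^k\|^2-12\ip{G^k}{\vxi^k-\vxi^\star}\nonumber\\
&\qquad-2k\|G^{k-1}\|^2+\tfrac32\EE_k\|\zeta^k\|^2.
\label{eq:identity}
\end{align}
Split $\vd^k$ into $k\eta(S_{i(k)}(\vxi^k)-S_{i(k)}(\vxi^{k-1}))$ and $2\eta S_{i(k)}(\vxi^k)$. Applying $\|a+b\|^2\le\frac43\|a\|^2+4\|b\|^2$ to the two centered parts gives
\begin{equation}
\tfrac34\EE_k\|\zeta^k\|^2\le k(k+4)\big(A_k-\|G^k-G^{k-1}\|^2\big)+12\big(B_k-\|G^k\|^2\big).
\label{eq:noise}
\end{equation}
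Here we enlarged $k^2$ to $k(k+4)$, which is valid because it multiplies a variance. Substituting \eqref{eq:AB} and \eqref{eq:noise} into \eqref{eq:identity} and dropping nonpositive terms, we obtain
\[
\EE_kV^{k+1}-V^k\le-2k\|G^{k-1}\|^2-(\rho-2)\big(k(k+4)A_k+12B_k\big).
\]
A second use of \eqref{eq:noise} finishes the proof.
\end{proof}

\begin{lemma}
\label{lm:little}
The sequences $k\delta^k$ and $kG^{k-1}$ tend to zero in mean square and with probability one.
\end{lemma}

\begin{proof}
Let $P^k=k\delta^k$, $U^k=P^k+kG^{k-1}$, and $\lambda_k=(k+1)/(k+5)$. By \eqref{eq:rec},
\begin{align*}
P^{k+1}&=\lambda_k\big(P^k-k(G^k-G^{k-1})-2G^k-\zeta^k\big),\\
U^{k+1}&=\lambda_k\big(U^k+3G^k-\zeta^k\big).
\end{align*}
From \eqref{eq:AB} and $A_k\ge\|G^k-G^{k-1}\|^2$ we get $\|P^k-k(G^k-G^{k-1})\|\le\|P^k\|$. Convexity of the squared norm gives
\[
\lambda_k^2\|a+b\|^2\le\lambda_k\|a\|^2+\frac{\lambda_k^2}{1-\lambda_k}\|b\|^2\le\lambda_k\|a\|^2+\frac{k+1}4\|b\|^2.
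\]
So both $X_k=\|P^k\|^2$ and $X_k=\|U^k\|^2$ satisfy
\[
\EE_kX_{k+1}\le X_k-\frac{4X_k}{k+5}+Z_k,\qquad Z_k=\frac94(k+1)\|G^k\|^2+\EE_k\|\zeta^k\|^2.
\]
Summing Lemma~\ref{lm:descent} shows that $\sum_k\EE Z_k<\infty$. By the Robbins--Siegmund theorem, with probability one $X_k$ converges and $\sum_kX_k/(k+5)<\infty$, so the limit is zero. The same reasoning applies to the deterministic sequence $\EE X_k$. Finally, $kG^{k-1}=U^k-P^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all $a$ and $b$ we have $\|a\|^2+\frac12\|a-b\|^2\ge\frac13\|b\|^2$. Hence $V^{k+1}\ge\frac13(k+1)^2\|G^k\|^2$. Lemma~\ref{lm:descent} gives $\EE V^{k+1}\le V^0$, so
\begin{equation}
\EE\|S(\vxi^k)\|^2\le\frac{72\|\vxi^0-\vxi^\star\|^2}{\eta^2(k+1)^2}.
\label{eq:Srate}
\end{equation}
Apply both inequalities of Lemma~\ref{lm:encode} and take the infimum over $\vz^\star$ to get the stated bound. Lemmas~\ref{lm:encode} and \ref{lm:little} give $k^2\|p(\vz^k)\|^2\to0$ in both senses.

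The nonnegative supermartingale $V^k$ converges with probability one. Then $W^k$ is bounded, and by Lemma~\ref{lm:little} so is $\vxi^k$. The same lemma now gives $V^k-24\|\vxi^k-\vxi^\star\|^2\to0$. Thus, for each zero $\vxi^\star$, the distance $\|\vxi^k-\vxi^\star\|$ converges with probability one.

We conclude with the separability argument of \cite{combettes}, also used in \cite{ryu}. With probability one, the distance converges for every $\vxi^\star$ in a countable dense subset of the zeros of $S$. By the triangle inequality it then converges for every zero. Since $S$ is continuous and $S(\vxi^k)\to0$, any cluster point of $\vxi^k$ is a zero. The distance to this point converges and tends to zero along a subsequence, so the whole sequence converges to it. The claims about $\vz^k$, $x^k$, and $y_i^k$ follow from continuity and Lemma~\ref{lm:encode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
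We first bound the iterates. We have
\[
(k+4)(\vxi^k-\vxi^\star)=k(\vxi^{k-1}-\vxi^\star)+(W^k-kG^{k-1})
\]
and $\EE\|W^k-kG^{k-1}\|^2\le2V^0\le48R^2$. Minkowski's inequality and induction give
\begin{equation}
\EE\|\vxi^k-\vxi^\star\|^2\le3R^2.
\label{eq:bounded}
\end{equation}

Drop the index $k$, and let $Q=\frac1n\sum_i\ip{u_i^\star}{q_i}$ and $h_i=\nabla f_i(x)-\nabla f_i(x^\star)$. The subgradient inequalities at $x^\star$ give $E+Q\ge0$. Those at $x$ and $y_i$, with \eqref{eq:smooth}, give
\[
E+Q\le\ip{\omega}{x-x^\star}-\frac1n\sum_i\Big(\ip{u_i-u_i^\star}{q_i}+\frac{\|h_i\|^2}{2L_i}\Big).
\]
Here $u_i-u_i^\star=(\xi_i-\xi_i^\star+q_i)/\gamma_i-h_i$. Since $\gamma_iL_i\le2$, we also have $\ip{h_i}{q_i}\le\|h_i\|^2/(2L_i)+\|q_i\|^2/\gamma_i$. Therefore
\[
E+Q\le\ip{\omega}{x-x^\star}-\frac1\gamma\sum_i\ip{\pi_iq_i}{\xi_i-\xi_i^\star}
\le\frac{\sqrt3}\gamma\|S(\vxi)\|\,\|\vxi-\vxi^\star\|.
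\]
The last step uses \eqref{eq:S} and
\[
\|x-x^\star\|\le\|\xi_0-\xi_0^\star\|+\sum_i\pi_i\|\xi_i-\xi_i^\star\|\le\sqrt2\|\vxi-\vxi^\star\|.
\]
By \eqref{eq:kkt}, both $|Q|$ and $\frac Mn\sum_i\|q_i\|$ are at most $\alpha M\|S(\vxi)\|/\gamma$. Hence
\[
|E|\le\frac1\gamma\|S(\vxi)\|\big(\sqrt3\|\vxi-\vxi^\star\|+\alpha M\big).
\]
If every $g_i$ is $M$-Lipschitz, then $e\le E+\alpha M\|S(\vxi)\|/\gamma$. Both claims now follow from the Cauchy--Schwarz inequality, \eqref{eq:Srate}, \eqref{eq:bounded}, and $\sqrt{72}<9$.
\end{proof}

\subsection{Lower bound analysis}
\label{sc:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that exactly $k$ queries are made.

For (a), let $d=1$, let $r$ be the indicator function of $\{0\}$, and let $g_i(x)=\epsilon_ix$ with independent uniform signs $\epsilon_i$. Then $(p(\vz))_i=z_i/\alpha+\epsilon_i$ and $D^2=n\alpha^2$. Given the seed and the answers, the signs that were not queried are still uniform. So $\EE\|p(\hat\vz)\|^2\ge n-k$ on average over the signs, and hence for some choice of them.

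\emph{The instances for (b) and (c).}
Given an integer $N\ge1$, let $\sigma=1/(4N)$, $m=256(k+1)N^3$, and $d=Nm$. Divide the coordinates into $N$ groups of size $m$. Let $v_1,\dots,v_N$ be independent, where $v_j$ has independent uniform entries $\pm1/\sqrt m$ in group $j$ and zeros elsewhere. Put $\phi_0(x)=1$, $\phi_j(x)=\ip{v_j}{x}$, and
\[
H_j=\{x\mid\phi_{j-1}(x)-\phi_j(x)\le\sigma\},\qquad \mathcal{B}=\{x\mid\|x\|^2\le N\}.
\]
The constraint $H_j$ is assigned to a nonempty set $\Lambda_j\subseteq\{1,\dots,n\}$ of indices with the same parity as $j$, and we put $\Lambda_{N+1}=\emptyset$. Define
\[
C_i^J=\mathcal{B}\cap\bigcap_{j\le J,\ i\in\Lambda_j}H_j,\qquad C_i=C_i^N.
\]
Let $r=0$ and let $g_i$ be the indicator function of $C_i$, so a query returns a projection. The point $\sum_jv_j$ lies in every $C_i$, and $0\notin H_1$. Hence $0<D^2\le nN$.

\emph{A bound on the residual.}
Let $\hat x$ be the projection of $\frac1n\sum_i\hat z_i$ onto $\mathcal{B}$. In \eqref{eq:p} we have $x_i'\in C_i\subseteq\mathcal{B}$, so $\alpha^2\|p(\hat\vz)\|^2\ge\sum_i\dist(\hat x,C_i)^2$. Let $\nu_j=\max\{\phi_{j-1}(\hat x)-\phi_j(\hat x)-\sigma,0\}$. By parity, the halfspaces assigned to one index have orthogonal normals, each of squared length at most $2$. Thus $\dist(\hat x,C_i)^2\ge\frac12\sum_{j:\,i\in\Lambda_j}\nu_j^2$. If $\phi_N(\hat x)\le1/4$, telescoping gives $\sum_j\nu_j\ge1/2$, and so
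\begin{equation}
\alpha^2\|p(\hat\vz)\|^2\ge\frac{\min_j|\Lambda_j|}{8N}.
\label{eq:gap}
\end{equation}

\emph{A simulation.}
We run the algorithm with a counter $J$, initially $0$, and answer a query with index $i$ by projecting onto $C_i^J$. The sets $\Lambda_j$ and the counter obey one of two rules.
\begin{itemize}
\item For (b), $\Lambda_j=\{\iota_j\}$, where each $\iota_j$ is uniform among the indices of its parity and independent of everything else. When a query has index $\iota_{J+1}$, we increase $J$ by one before answering.
\item For (c), let $a=\lfloor n/4\rfloor$ and $N=\lfloor k/a\rfloor+1$. After each batch of $a$ queries, let $\Lambda_{J+1}$ consist of the indices of the correct parity that the batch did not use, and then increase $J$ by one. Define $\Lambda_N$ likewise from the last incomplete, possibly empty, batch, and leave $J=N-1$.
\end{itemize}
Under either rule, a query answered at counter value $J$ has $i\notin\Lambda_{J+1}$.

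Let $y$ be one of the $k$ answers or the final point $\hat x$, and let $J(y)$ be the counter value when it is produced. The simulation does not use $v_j$ while $J<j$. So the vector $1_{\{J(y)<j\}}\,y$ is independent of $v_j$. Since $y\in\mathcal{B}$,
\[
\EE\sum_{j>J(y)}\phi_j(y)^2\le\frac{\EE\|y\|^2}m\le\frac Nm.
\]
Let $\Omega$ be the event that $|\phi_j(y)|\le\sigma/2$ for all $k+1$ points $y$ and all $j>J(y)$. By Markov's inequality and a union bound, $\Omega$ fails with probability at most $4(k+1)N/(m\sigma^2)=1/4$.

On $\Omega$, each answer $y$ lies in $H_j$ for all $j\ge J(y)+2$. Because $i\notin\Lambda_{J(y)+1}$, it lies in $C_i\subseteq C_i^{J(y)}$, so it is also the projection onto $C_i$. Therefore the simulation agrees with the true run on $\Omega$. If, in addition, the final counter is less than $N$, then $\phi_N(\hat x)\le\sigma/2$ and \eqref{eq:gap} holds.

\emph{Part (c).}
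Fix any outcome in $\Omega$. We have $|\Lambda_j|\ge\lfloor n/2\rfloor-a\ge a\ge n/7$ and $N\le8k/n$. By \eqref{eq:gap} and $D^2\le nN$,
\[
\frac{\alpha^2\|p(\hat\vz)\|^2}{D^2}\ge\frac1{56N^2}\ge\frac{n^2}{4000\,k^2}.
\]

\emph{Part (b).}
Let $h=\lfloor n/2\rfloor\ge n/3$ and $N=\lceil8k/h\rceil\le25k/n$. Call $j$ \emph{quick} if the counter moves from $j-1$ to $j$ within $h/4$ queries of reaching $j-1$. Fix all randomness except $\iota_j$. Then the indices queried at counter value $j-1$ follow a fixed list until one of them equals $\iota_j$. Since $\iota_j$ is uniform on at least $h$ values, $j$ is quick with probability at most $1/4$.

If the counter reaches $N$, at most $4k/h\le N/2$ values of $j$ are not quick, so at least $N/2$ are quick. By Markov's inequality this has probability at most $1/2$. Hence \eqref{eq:gap} holds for the true run with probability at least $1/4$. For some fixed instance, then,
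\[
\alpha^2\EE\|p(\hat\vz)\|^2\ge\frac1{32N}\ge\frac{D^2}{32nN^2}\ge\frac{nD^2}{20000\,k^2}.\qedhere
\]
\end{proof}

\head{The rate of S-PPG.}
The standard example of two lines shows that the order of \eqref{eq:old} cannot be improved. Let $k\ge n$ and $f_i=0$. Let $r$ and $g_1=\dots=g_n$ be the indicator functions of two lines through the origin of $\reals^2=\mathbb{C}$, at an angle $\vartheta$ with $\sin^2\vartheta=n/(4k)$. Then $p$ is linear. On vectors with equal blocks, $\alpha p$ multiplies each block by a complex number $\mu$ with $|\mu|^2=\mathrm{Re}\,\mu=\sin^2\vartheta$. Start S-PPG from $\zin\ne0$ with equal blocks. Its iterates satisfy $\EE\vz^j=(1-\mu/n)^j\zin$, so Jensen's inequality gives
\[
\alpha^2\EE\|p(\vz^j)\|^2\ge\frac n{4k}\Big(1-\frac1{2k}\Big)^j\|\zin\|^2\ge\frac{n}{8k}D^2\qquad\text{for all }j\le k.
\]

\section{Conclusion and future work}

We introduced \eqref{eq:method}, which improves the rate of S-PPG from $n/k$ to the optimal $n/k^2$ while keeping constant stepsizes, cheap iterations, and almost sure convergence.

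Several questions remain. Our bounds match only when $\alpha\bar L=\mathcal{O}(\sqrt n)$; for larger $\alpha$, Nesterov acceleration of the smooth terms may improve the dependence on $\bar L$. The constants are large, and we have not tested the method numerically. It would also be useful to have parallel and asynchronous versions with the same total cost.

\end{document}
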